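# Latency-Aware Contextual Bandits with Hidden Quality: Minimax Regret and a Phase Transition at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study latency-aware contextual bandits in which the arms of a decision set share a hidden quality vector in $\mathbb R^m$, drawn from an unknown distribution. The learner selects arms one at a time, receives Gaussian measurements of the quality, and decides when to leave. The benchmark is the Bayes-optimal policy that knows the distribution. For time horizon $T$, maximum latency $L$ and fixed dimensions, we determine the minimax regret up to logarithmic factors. It is $\sqrt{LT}$ for $m\le3$, and $\min\{L^{(m-1)/4}\sqrt T,\ L^{1/(m-1)}T^{(m-2)/(m-1)}\}$ for $m\ge4$. The quality distribution is only assumed to have bounded support. Regret of order $\sqrt{LT}$ is unavoidable even when this distribution is known. Thus an arbitrary prior can be learned at no polynomial extra cost exactly when $m\le 3$.

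## 1 Introduction

Wei, Tewari and Cianfrocco (2024) introduced latency-aware contextual bandits to allocate microscope time in cryo-electron microscopy (cryo-EM). Their learner sees the features of a patch of holes, selects a subset, and spends time imaging it. The features determine the mean rewards, and the subset is fixed before any feedback arrives.

If features miss part of the quality of a patch, its first exposures predict the remaining ones. A good operator then abandons a disappointing patch early. The best leaving rule depends on the whole distribution of patch quality. That distribution is infinite-dimensional, it is seen only through noise, and the data are censored by the learner's own decisions. We determine how much reward must be lost in learning to leave optimally. Our contributions are as follows.

- We design the optimistic prior filtering (OPF) algorithm. With at most three hidden dimensions, its regret against the Bayes-optimal policy is $\tilde O(\sqrt{LT})$, for every bounded prior and every context distribution. The bound is in elapsed time, and rounds may last anywhere between $1$ and $L$.
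- We prove that the regret is polynomially larger from four hidden dimensions on. Our upper and lower bounds match in both $L$ and $T$, in every dimension.

## 2 Related Works

Online maximization of reward per unit time was studied by György et al. (2007), Neely (2021), Boursier et al. (2021) and Wei et al. (2024). These works characterize the optimal rate by a scalar equation, and Theorem 1 below is a variant of it. Their learners draw no inference about a hidden state within a round.

Bayesian patch leaving with a known prior goes back to Oaten (1977). Related problems are the mortal bandit of Chakrabarti et al. (2008) and the testing problem of Schmit et al. (2019). The latter authors list an unknown prior as a further direction, and note that data collected by the optimal rule distort its estimation.

In meta-learning, Simchowitz et al. (2021) bound the effect of a wrong prior by its total variation error, and learn parametric priors in exploration episodes. Rimon et al. (2022) compete with the Bayes-optimal policy in general Markov decision processes. They observe the parameters of $n$ training tasks, assume an $\alpha$-Hölder prior density in dimension $m$, and obtain normalized error of order $(\log n/n)^{\alpha/(2\alpha+m)}$. In our more specific problem, the parameters are never observed, the prior need not have a density, and exploration is charged. Wang (2026) obtains square-root regret for censored stopping with independent observations. In our setting, the dependence between observations is what must be learned.

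We use several established ideas:

- optimistic maximum likelihood (Liu et al., 2022);
- moment matching for Gaussian mixtures (Ghosal and van der Vaart, 2001);
- eluder counting (Russo and Van Roy, 2013);
- first-order change of measure (Foster and Krishnamurthy, 2021).

A telescoping sum of log-ratios, which we take over quality levels, appears over time in Wang (2026).

## 3 Problem Settings

### 3.1 Latency-Aware Contextual Bandits with Hidden Quality

Let $T\ge L\ge2$ be known integers and let $\mathcal U=[-1,1]^m$. Round $j$ proceeds as follows.

- The learner observes a context. It consists of arm features $x_{j,1},\dots,x_{j,n_j}\in\mathbb R^d$ and a latency function $l_j:\{0,\dots,n_j\}\to\mathbb R$.
- A hidden quality $u_j\sim G_*$ is drawn, where $G_*$ is any distribution on $\mathcal U$. Its first coordinate is $v_j$.
- The learner selects distinct arms one at a time. If the $q$-th selected arm has feature $x$, the learner observes a *readout* $z_{j,q}=u_j+\xi_{j,q}$ and a reward $y_{j,q}=\langle\theta_*,x\rangle+z^{(1)}_{j,q}+\epsilon_{j,q}$.
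- The learner leaves after an adaptively chosen number $\tau_j\ge0$ of selections. It earns $r_j=\sum_{q\le\tau_j}y_{j,q}$ and spends time $\ell_j=l_j(\tau_j)$.

Contexts are IID with law $P_{\rm env}$. The instance $\mathcal M=(P_{\rm env},\theta_*,G_*)$ is unknown.

**Assumption 1 (Boundedness).** We have $\|x_{j,i}\|\le1$, $\|\theta_*\|\le1$, and $\max(1,q)\le l_j(q)\le L$.

**Assumption 2 (Noise).** Each $\xi_{j,q}$ is $N(0,I_m)$, and each $\epsilon_{j,q}$ is centered and 1-subgaussian. All noise variables, qualities and contexts are independent.

### 3.2 Relationship with Existing Works

**Latency-aware linear bandits.** With $G_*=\delta_0$ we recover the linear model of Wei et al. (2024), for latencies that depend on the number of selected arms.

For general $G_*$, fixing the subset before feedback can cost linear regret. Take $\theta_*=0$, two arms, $l(q)=q+1$, and $v=\pm1$ with equal probability. A subset fixed in advance earns zero on average. Selecting the second arm only after a positive readout earns a positive rate.

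**Mortal bandits.** Taking $m=1$, $\theta_*=0$ and $l(q)=\max(1,q)$ gives a noisy mortal bandit with announced lifetimes and an unknown prior.

### 3.3 Cryo-EM Data Collection

A decision set is a patch, and the time unit is one exposure. The microscope latency of Wei et al. is an acquisition time, plus a movement time if $q>0$, plus $q$. It has the required form. The first readout coordinate affects the reward. The other coordinates model auxiliary quality measurements, which may be related to the first in any way through $G_*$.

## 4 Maximization of Average Reward

### 4.1 Optimal Average Reward

Sums over $j$ range over the rounds started before time $T$. There are at most $T$ such rounds, and
$$T\le\sum\nolimits_j\ell_j<T+L,\qquad \sum\nolimits_j\tau_j\le 2T. \tag{1}$$
Let $\Gamma^*$ be the supremum over policies of $\limsup_{T\to\infty}\mathbb E[\sum_jr_j]/T$. Sort the numbers $\mu_{j,i}=\langle\theta_*,x_{j,i}\rangle$ decreasingly as $\mu_{j,(q)}$. For a fixed context, define
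$$h_j(\Gamma)=\max_\tau\ \mathbb E_{G_*}\Big[\tau v+\sum\nolimits_{q\le\tau}\mu_{j,(q)}-\Gamma\, l_j(\tau)\Big],$$
where $\tau\le n_j$ ranges over stopping times of the readouts.

**Theorem 1.** *The rate $\Gamma^*$ is the unique root of $\mathbb E\,h_j(\Gamma)=0$, and it lies in $[0,2]$.*

*Proof.* The function $\mathbb Eh_j$ is continuous and decreases with slope at most $-1$. It is nonnegative at $0$ and nonpositive at $2$. Let $\gamma$ be its root.

Readouts do not depend on which arms are chosen, so decreasing order is optimal. Hence every policy satisfies $\mathbb E[r_j-\gamma\ell_j\mid\text{earlier rounds}]\le0$, with equality for the maximizing stopping times. Optional stopping and (1) give $\Gamma^*=\gamma$. ∎

### 4.2 Algorithm Regret

The regret is $R_T=T\Gamma^*-\mathbb E\sum_jr_j$. Set $J=\min\{L,(T/L)^{2/(m-1)}\}$, with $J=L$ if $m=1$, and define
$$\mathfrak R=\sqrt{LT}\,J^{(m-3)_+/4}=\begin{cases}\sqrt{LT},&m\le3,\\[2pt] \min\big\{L^{\frac{m-1}4}\sqrt T,\ L^{\frac1{m-1}}T^{\frac{m-2}{m-1}}\big\},&m\ge4.\end{cases}$$
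Throughout, constants depend only on $m$, and $\tilde O$ hides powers of $\log T$ that depend only on $m$.

**Theorem 2.** *There are $c,C>0$ such that, for all $d\ge1$ and $T\ge CL$, every policy has $\sup_{\mathcal M}R_T\ge c\,\mathfrak R$. The lower bound $c\sqrt{LT}$ holds even if $\theta_*$ and $G_*=\delta_0$ are known.*

The proof is in Appendix D.

## 5 Optimistic Prior Filtering Algorithm

### 5.1 The Algorithm Framework

**Levels.** Let $t_0=0$ and $t_k=2^{k-1}$ for $k\geq 1$. Let $k_*$ be the first $k\ge1$ with $t_k\ge J$. Put $R=C_0\sqrt{\log T}$ for a large constant $C_0$, and $\Delta_k=R\,2^{-(k-1)/2}$. Write $t_*=t_{k_*}$ and $\Delta_*=\Delta_{k_*}$. Let $\bar z_t$ be the mean of the first $t$ readouts of a round, with $\bar z_0=0$.

**Bayes rules.** A *profile* is a function $f:\{0,\dots,n\}\to\mathbb R$, and its payoff is $F(q,v)=qv+f(q)$. Let $V(f,G)$ be the maximum of $\mathbb E_GF(\tau,v)$ over stopping times that use only the first $t_*$ readouts. The *Bayes rule* is the maximizer given by backward induction, stopping on ties.

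**Cells.** For $1\le k<k_*$, partition $\mathbb R^m$ into an axis-parallel grid of cubes of diameter $1/(3R\sqrt{t_k})$. Such a *cell* is *active* if it is within distance $\Delta_k$ of $\mathcal U$. A round *visits* it if $\tau\ge t_k$ and $\bar z_{t_k}$ lies in it. Level $0$ has one active cell, which every round visits. The *block* of a visit consists of the readouts with indices in $(t_k,\tau\wedge t_{k+1}]$.

**Confidence sets.** Call a prior *regular* if it equals $(1-T^{-4})G+T^{-4}\mathrm{Unif}(\mathcal U)$ for some distribution $G$ on $\mathcal U$. For each active cell $c$, Lemma 7 constructs a finite set $\mathcal N_c$ of regular priors. It also assigns to each regular $G$ a representative $[G]_c\in\mathcal N_c$.

Let $\Lambda_{j,c}(G)$ be the sum, over visits to $c$ before round $j$, of the log-likelihood under $G$ of the block given $\bar z_{t_k}$. Set $\beta=1+2\log(T^4\sum_c|\mathcal N_c|)$ and
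$$\mathcal C_j=\Big\{G\text{ regular}:\ \Lambda_{j,c}([G]_c)\ge\max_{G'\in\mathcal N_c}\Lambda_{j,c}(G')-\beta\ \text{ for every active }c\Big\}.$$
If this set is empty, use all regular priors instead.

Let $\hat\theta_j$ be the ridge estimate obtained by regressing $y-z^{(1)}$ on $x$ over earlier selections, with design matrix $\Sigma_j=I+\sum xx^\top$. Put $\beta_0=1+\sqrt{8\log T+d\log(1+2T)}$. Let $\hat\mu_{j,i}$ be $\langle\hat\theta_j,x_{j,i}\rangle+\beta_0\|x_{j,i}\|_{\Sigma_j^{-1}}$, clipped to $[-1,1]$.

**Algorithm 1 (OPF).** Set $\eta=1/(8\sqrt{LT})$ and $\Theta=50\sqrt{LT}\log T$. Each phase has an interval $[\alpha,\alpha+3w]$, initially $[0,2]$. A phase with $3w\le1/T$ is final. In round $j$:

1. Set the price of time to $\Gamma_j=\alpha+2w$, or to $\Gamma_j=\alpha$ in the final phase.
2. Sort the arms by decreasing $\hat\mu_{j,i}$ and form
$$f_j(q)=\sum\nolimits_{i\le q}\hat\mu_{j,(i)}-\Gamma_jl_j(q)+2\Delta_*(q-t_*)_+ .$$
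3. Choose $G_j\in\mathcal C_j$ maximizing $V(f_j,G)$ to within $1/T$. Let $\bar V_j$ be $V(f_j,G_j)+2/T$, clipped to $[-4L,4L]$.
4. Select arms in order, and leave according to the Bayes rule of $(f_j,G_j)$.
5. If the phase is not final, apply the following tests, with sums over its rounds.
   - If $\sum_i(\bar V_i+\eta\bar V_i^2)<-\Theta$, start a phase with interval $[\alpha,\alpha+2w]$.
   - Otherwise, if $\sum_i(r_i-(\alpha+w)\ell_i)>\Theta$, start a phase with interval $[\alpha+w,\alpha+3w]$.

Step 3 admits a measurable choice, since $\mathcal C_j$ has finitely many possible values and $V$ is Lipschitz in $f$.

### 5.2 Worst-case Regret Analysis for OPF

**Theorem 3.** *For every instance satisfying Assumptions 1 and 2, OPF has*
$$R_T=\tilde O\big(\mathfrak R+d\sqrt T+dL\big).$$
*Consequently, for fixed $d,m$ and $T\ge CL$, the minimax regret is $\tilde\Theta(\mathfrak R)$.*

**Remark 1.** The threshold comes from a balance between stakes and cell counts. After $t$ readouts the quality is known to accuracy about $t^{-1/2}$, so the remaining decisions put about $Lt^{-1/2}$ at stake. A decision boundary meets about $t^{(m-1)/2}$ cells. Learning at this scale therefore costs $\sqrt{LT}\,t^{(m-3)/4}$, which grows with $t$ exactly when $m>3$.

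The difficulty is that boundaries move with the context, so all $t^{m/2}$ cells may matter. Lemma 5 shows that Bayes rules are monotone in the reward coordinate, for every multivariate prior and every profile. Lemma 10 uses this to make each column of cells cost as much as a polylogarithmic number of them.

## 6 Conclusion

We determined the minimax cost of learning a Bayes-optimal leaving rule under latency. An unknown prior leaves the rate $\sqrt{LT}$ unchanged, up to logarithms, precisely through dimension three. The result requires Gaussian readouts and latencies that depend on the number of selected arms. It is a statistical guarantee: we do not give a polynomial-time implementation of Step 3.

## A Structure of Bayes Rules

In Appendices A–C we may assume that $T$ exceeds a large constant. All payoffs used by OPF then satisfy $|F(q,v)|\le T^2$ for $|v|\le 1$. We generate $2L$ readouts in every round, whether or not they are observed. Let $\Pi$ be the projection onto $\mathcal U$.

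Call a round *quiet* if $\|\sum_{p<i\le q}\xi_i\|\le R\sqrt{q-p}$ for all $0\le p<q\le2L$.

**Lemma 4.** *For $C_0$ large enough, a round is quiet with probability at least $1-T^{-40}$. Moreover, for regular $G$, $1\le t\le2L$ and $\|s\|\le T$,*
$$\mathbb P_G\big(\|u-\Pi s\|>R/\sqrt t\ \big|\ \bar z_t=s\big)\le T^{-40}.$$

*Proof.* The first claim is a union bound. The posterior density with respect to $G$ is proportional to $\exp(-\frac t2(\|u-s\|^2-\|\Pi s-s\|^2))$. By convexity of $\mathcal U$, this is at most $e^{-R^2/2}$ on the displayed event. It is at least a constant within sup-distance $T^{-2}$ of $\Pi s$. That neighborhood has $G$-mass at least $2^{-m}T^{-4-2m}$. ∎

**Lemma 5 (Monotonicity).** *For every profile and prior, adding the same positive number to the first coordinate of all readouts cannot decrease the stopping time of the Bayes rule.*

*Proof.* For $q<n$ let $K_q(b)=\max_{p>q}[F(p,b)-F(q,b)]$. This function of $b\in\mathbb R$ is continuous with slope at least one, so it has a unique zero $b_q$. Put $K_n^+=0$, where $+$ denotes the positive part. Write $Y=F(\tau,v)-F(q,v)$.

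**Step 1.** We claim that, for every posterior at time $q$ and every $b\in\mathbb R$,

- $(\mathrm P_q)$: $\mathbb E[(Y-K_q^+(b))(v-b)]\ge0$ for the optimal $\tau\ge q$;
- $(\mathrm Q_q)$: $\mathbb E[(Y-K_q(b))(v-b)]\ge0$ for the optimal $\tau>q$.

Statement $(\mathrm P_n)$ is trivial. Statement $(\mathrm P_{q+1})$ implies $(\mathrm Q_q)$ by conditioning at time $q+1$, because
$$Y-K_q(b)=(v-b)+F(\tau,v)-F(q+1,v)-K_{q+1}^+(b).$$
It remains to derive $(\mathrm P_q)$ from $(\mathrm Q_q)$.

*Case 1: the rule continues.* Then $\mathbb EY\ge0$. For $b\ge b_q$, statement $(\mathrm P_q)$ is $(\mathrm Q_q)$. For $b<b_q$, applying $(\mathrm Q_q)$ at $b_q$ gives
$$\mathbb E[Y(v-b)]=\mathbb E[Y(v-b_q)]+(b_q-b)\mathbb EY\ge0.$$

*Case 2: the rule stops.* No deterministic continuation is profitable, so $\mathbb Ev\le b_q$. The expression in $(\mathrm P_q)$ equals $K_q^+(b)(b-\mathbb Ev)$, which is nonnegative.

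**Step 2.** For a posterior $\nu$, put
$$W(\lambda)=\max_{\tau>q}\int\mathbb E_u[Y]\,e^{\lambda(v-b_q)}\nu(du).$$
This function is locally Lipschitz. Its lower right derivative is at least the derivative of the integral with the maximizing $\tau$ held fixed. That derivative is nonnegative by $(\mathrm Q_q)$ at $b_q$, applied to the tilted posterior. Hence $W$ is nondecreasing.

Shifting the readouts by $\kappa>0$ tilts the posterior by $e^{(q\wedge t_*)\kappa v}$. So a positive continuation value remains positive. ∎

Let $\sigma_t(b)$ be the smallest maximizer of $F(q,b)$ over $q\ge t$. It is nondecreasing in both $t$ and $b$. Let $S_q=\sum_{i\le q}z_i^{(1)}$ and $\hat F(q)=S_q+f(q)$.

Fix a level $k\le k_*$, and abbreviate $t=t_k$, $s=\bar z_t$, $\Delta=\Delta_k$. On $\{\tau\ge t\}$ define
$$\sigma_k^\pm=\sigma_t(s^{(1)}\pm10\Delta),\qquad D_k=\sigma_k^+-\sigma_k^-,\qquad X_k=\hat F(\tau)-\hat F(\sigma_k^-).$$
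Call a path *calm* at level $k$ if $\|s-\Pi s\|\le\Delta$ and
$$\Big\|\sum\nolimits_{p<i\le q}(z_i-s)\Big\|\le5\Delta(q-p)+R\sqrt{q-p}\qquad(t\le p<q\le2L).$$
A quiet round is calm at every level.

**Lemma 6.** *Let $\tau$ be the Bayes rule of a regular prior, and let $k<k_*$. On a calm path with $\tau\ge t_k$,*
$$\sigma_k^-\le\tau\le\sigma_k^+,\qquad |X_k|\le36\Delta\sqrt{LD_k},\qquad X_k\le16\Delta\tau .$$

*Proof.* Calmness gives $\|\bar z_q-s\|\le6\Delta$ for $q\ge t$. By Lemma 4, each posterior used from time $t$ on is within $8\Delta$ of $s$, apart from mass $T^{-40}$. Put $a=s^{(1)}-10\Delta$. All these posterior means of $v$ exceed $a$.

Stopping at $\tau$ is at least as good as every deterministic continuation. Hence $F(\tau,a)\ge F(q,a)$ for all $q\ge\tau$, which implies $\tau\ge\sigma_k^-$.

At time $\sigma_k^+$, every continuation loses at least $2\Delta$ when $v\le s^{(1)}+8\Delta$. The exceptional mass contributes at most $2T^{-38}<\Delta$. So the rule stops, and $\tau\le\sigma_k^+$.

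These facts and the definition of $\sigma_k^+$ give
$$F(\sigma_k^-,a)-20\Delta D_k\le F(\sigma_k^+,a)\le F(\tau,a)\le F(\sigma_k^-,a).$$
Now write
$$X_k=F(\tau,a)-F(\sigma_k^-,a)+\sum\nolimits_{\sigma_k^-<i\le\tau}(z_i^{(1)}-a).$$
The last sum has absolute value at most $15\Delta(\tau-\sigma_k^-)+R\sqrt{\tau-\sigma_k^-}$. The claims follow from $D_k\le L$, $R\le\Delta\sqrt L$ and $R\sqrt\tau\le\Delta\tau$. ∎

## B Supporting Lemmas for the Confidence Sets

### B.1 Local Covering of Priors

Fix an active cell $c$ of level $k\ge1$, with center $s_c$, and let $t=t_k$. Let $\nu_G$ be the posterior under $G$ given $\bar z_t=s_c$. For $s\in c$ define
$$Q_{G,s}=\int e^{t\langle u-s_c,\,s-s_c\rangle}N(u,I)^{\otimes t}\,\nu_G(du),$$
and let $Z_{G,s}$ be its total mass. Then $Q_{G,s}/Z_{G,s}$ is the law of the next $t$ readouts given $\bar z_t=s$. At level $0$, use the same formula with $t=1$, $s=s_c=0$ and $\nu_G=G$.

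**Lemma 7.** *For regular $G$ and $s\in c$, we have $1/3\le Z_{G,s}\le3$. The set $\mathcal N_c$ and the representatives can be chosen so that*
$$\log|\mathcal N_c|\le C\log^{m+1}T,\qquad\sup_{s\in c}\|Q_{G,s}-Q_{[G]_c,s}\|_1\le T^{-10}.$$

*Proof.* Write $u=s_c+3Rx/\sqrt t$. By Lemma 4, the posterior at any $s\in c$ gives mass at most $T^{-40}$ to $\{\|x\|>1\}$. On $\{\|x\|\le1\}$, the exponential factor lies in $[1/e,e]$. This proves the bounds on $Z$. It also shows that discarding $\{\|x\|>1\}$ changes $Q$ by at most $3T^{-40}$.

Take a test function $|\phi|\le1$, and let $\zeta=t^{-1/2}\sum_i(z_i-s_c)$, summed over the $t$ new readouts. Then $\int\phi\,dQ_{G,s}=\int\Psi\,d\nu_G$, where
$$\Psi(x)=\mathbb E_{u=s_c}\Big[\phi\,\exp\Big(3R\,x\cdot\big(\zeta+\sqrt t(s-s_c)\big)-\tfrac92R^2\,x\cdot x\Big)\Big].$$
This function is entire. Since $\zeta$ is standard normal under this expectation, $|\Psi|\le\exp(2\sqrt m+18mR^2)=T^{O(1)}$ on the complex polydisc of radius $2$. By Cauchy's estimates, the Taylor coefficient of $x^a$ is at most $T^{O(1)}2^{-|a|}$ in absolute value.

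It therefore suffices to match the moments $\int_{\|x\|\le1}x^a\,d\nu_G$ for $|a|\le C\log T$, to accuracy $T^{-C}$. There are $O(\log^mT)$ such moments, all in $[-1,1]$. Partition the moment vectors into boxes of side $T^{-C}$, and choose one regular prior from each occupied box. ∎

### B.2 Bounds for Cumulative Prediction Error

Suppose $G_*$ is regular. For a visit in round $j$, let $\mathcal L_j(G)$ be the conditional likelihood ratio of its block under $G$ relative to $G_*$. Define the squared Hellinger distance $H_j^2(G)=\mathbb E(\sqrt{\mathcal L_j(G)}-1)^2$. The expectation is over the block, under $G_*$, given the history up to the visit.

**Lemma 8.** *There is $B=\tilde O(1)$ such that, with probability at least $1-2T^{-4}$, we have $G_*\in\mathcal C_j$ for all $j$, and*
$$\sum_{j\text{ visits }c}H_j^2(G_j)\le B\quad\text{for every active cell }c.$$

*Proof.* **Step 1.** We have $\mathbb E\sqrt{\mathcal L_j}=1-H_j^2/2\le e^{-H_j^2/2}$. By Ville's inequality and a union bound, with probability at least $1-T^{-4}$,
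$$\Lambda_{j,c}(G)-\Lambda_{j,c}(G_*)+\sum_{i<j,\ i\text{ visits }c}H_i^2(G)\le\beta-1$$
for all $j$, all active $c$ and all $G\in\mathcal N_c$.

By Lemma 7 and Markov's inequality, a visit has $\mathcal L_j([G_*]_c)<1-1/(2T)$ with probability $O(T^{-9})$. There are at most $Tk_*$ visits in total. So with probability at least $1-T^{-4}$, we always have $\Lambda_{j,c}([G_*]_c)\ge\Lambda_{j,c}(G_*)-1$.

On both events $G_*\in\mathcal C_j$, and every $G\in\mathcal C_j$ satisfies $\sum_{i<j}H_i^2([G]_c)\le2\beta$. Lemma 7 then gives
$$\sum_{i<j,\ i\text{ visits }c}H_i^2(G_j)\le5\beta. \tag{2}$$

**Step 2.** Fix $c$. For a visit at state $s_j$, put $b_j(G)=Z_{G,s_j}(\mathcal L_j(G)-1)$. This function of the block is affine in $\nu_G$, and it vanishes at $G=G_*$.

The functional $\|b\|_j=(\mathbb E\min(b^2,|b|))^{1/2}$ is subadditive, because $x\mapsto\min(x,\sqrt x)$ is increasing and concave on $[0,\infty)$. For $x\ge0$, the quantity $\min((x-1)^2,|x-1|)$ lies between $(\sqrt x-1)^2$ and $6(\sqrt x-1)^2$. Hence
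$$H_j^2(G)/9\le\|b_j(G)\|_j^2\le54H_j^2(G).$$

Let $M=\lfloor\log_2|\mathcal N_c|\rfloor+1$ and $\varepsilon\ge1/T$. We claim that no visits $j_1<\dots<j_M$ satisfy
$$H_{j_a}^2(G_{j_a})>\varepsilon\ \text{ for all }a,\qquad H_{j_a}^2(G_{j_{a'}})\le\frac{\varepsilon}{(50M)^2}\ \text{ for all }a<a'. \tag{3}$$
Suppose they do. For each $I\subseteq\{1,\dots,M\}$, a suitable mixture of $G_*$ and the $G_{j_a}$ is a regular prior $G^I$ with
$$\nu_{G^I}=\frac1M\sum_{a\in I}\nu_{G_{j_a}}+\Big(1-\frac{|I|}M\Big)\nu_{G_*}.$$
Since $2^M>|\mathcal N_c|$, two distinct sets $I,I'$ give the same representative. Let $a$ be the first index at which they differ, and let $j=j_a$. The function $b=M(b_j(G^I)-b_j(G^{I'}))$ equals $\pm b_j(G_j)$ plus a signed sum of terms with later indices. Therefore
$$\|b\|_j\ge\sqrt\varepsilon\,\big(1/3-\sqrt{54}/50\big)\ge\sqrt\varepsilon/6.$$
But Lemma 7 gives $\|b\|_j^2\le\mathbb E|b|\le4MT^{-10}$, a contradiction.

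**Step 3.** Consider the visits with $H_j^2(G_j)>\varepsilon$. Join $i<j$ if $H_i^2(G_j)>\varepsilon/(50M)^2$. By (2), each visit has at most $C\beta M^2/\varepsilon$ earlier neighbors. Greedy coloring thus uses at most $1+C\beta M^2/\varepsilon$ colors. Since (3) is impossible, each color class has fewer than $M$ members. Integrating this count over $\varepsilon\in[1/T,2]$ gives $B=O(\beta M^3\log T)$. ∎

## C Regret Analysis for OPF

We may assume that $G_*$ is regular. Indeed, mixing in uniform mass $T^{-4}$ changes the law of the experiment by at most $T^{-3}$ in total variation. By Theorem 1, it changes $\Gamma^*$ by at most $8LT^{-4}$. So it changes the regret by $O(1)$.

### C.1 Error at One Level

Fix a round and its profile, and drop $j$. Let $\mathcal F_q$ be generated by the first $q$ readouts. Write $\tilde{\mathbb E}$ and $\mathbb E$ for expectations under $G_j$ and $G_*$. A subscript $k$ means conditioning on $\mathcal F_{t_k}$. Define
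$$\pi_0=0,\quad\pi_k=\max(\sigma_{k-1}^-,t_k),\quad g_k=\sigma_k^--\pi_k,\quad e_k=(\tilde{\mathbb E}_k-\mathbb E_k)\big[\hat F(\tau)-S_{\pi_k}\big].$$
Subtracting $S_{\pi_k}$ removes the selections that were already predictable at a coarser level. Let $H_k$ be the distance $H_j(G_j)$ for the level-$k$ block. On $\{\tau<t_k\}$, set $\sigma_k^\pm,D_k,g_k,e_k,H_k$ to zero.

By optional stopping, $e_0=V(f,G_j)-\mathbb EF(\tau,v)$, and $|e_k|\le CT^2$.

Consider a quiet round with $\tau\ge t_k$. Since $9\Delta_{k-1}>11\Delta_k$, the endpoints $\bar z^{(1)}_{t_k}-10\Delta_k$ increase with $k$. Together with Lemma 6, this gives
$$0\le g_k\le D_{k-1}\qquad(1\le k<k_*). \tag{4}$$
At the last level, $\tau$ is $\mathcal F_{t_*}$-measurable, so $e_{k_*}=(\tau-\pi_{k_*})(\tilde{\mathbb E}_{k_*}v-\mathbb E_{k_*}v)$. Lemmas 4 and 6 then give, in a quiet round,
$$|e_{k_*}|\le3\Delta_*(\tau-t_*)_+. \tag{5}$$

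**Lemma 9.** *In a quiet round, for $k<k_*$,*
$$|e_k|\le\Big(1+\frac1{k_*}\Big)\mathbb E_k|e_{k+1}|+C\Delta_k\min\{A_k,A_k'\}+T^{-8},$$
*where $A_k=H_k\sqrt{L(g_k+D_k)}$ and $A_k'=H_k\sqrt{L\,\mathbb E_k\tau}+k_*LH_k^2$.*

*Proof.* Assume $\tau\ge t=t_k$. Put $\rho=\tau\wedge t_{k+1}$, and drop $k$ from $X,g,D,H,\Delta,\sigma^-$.

**Step 1: three laws.** Given $\mathcal F_t$, consider the true law, the law under $G_j$, and a hybrid law. The hybrid follows the true law until $\rho$, then redraws $u$ from the $G_j$-posterior given $\mathcal F_\rho$.

Apply Lemma 4. Under each law, apart from probability $3T^{-40}$, the future noise is quiet and the first quality is within $2\Delta$ of $s$. Then $\bar z_\rho$ is within $3\Delta$ of $s$, and a redrawn quality is within $5\Delta$. So the path is calm. The variables $X$ and $U$ below have second moments $O(T^4)$, so other paths contribute at most $T^{-10}$ to their expectations.

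**Step 2: decomposition.** Let $Y=\tilde{\mathbb E}[X\mid\mathcal F_\rho]$. The difference $Y-\mathbb E[X\mid\mathcal F_\rho]$ equals $e_{k+1}$ unless $\tau<\min(\sigma^-,t_{k+1})$. In that case it is at most $2L$ in absolute value, and the path is not calm.

Let $Y^\circ$ be $Y$ clipped to $[-M,M]$, where $M=36\Delta\sqrt{LD}$. By Jensen's inequality,
$$|Y-Y^\circ|\le\tilde{\mathbb E}[(|X|-M)_+\mid\mathcal F_\rho].$$
The true expectation of the right side is a hybrid expectation. By Step 1 and Lemma 6, clipping therefore changes both $\mathbb E_kY$ and $\tilde{\mathbb E}_kY$ by at most $T^{-10}$. With $\delta=(\tilde{\mathbb E}_k-\mathbb E_k)Y^\circ$, we obtain
$$e_k=g\,(\tilde{\mathbb E}_kv-\mathbb E_kv)+\delta+\mathbb E_ke_{k+1}+O(T^{-10}).$$

**Step 3: the first term.** If $g\ge1$, let $n'=\min(g,t_{k+1}-t)$ and
$$U=\frac g{n'}\sum_{t<i\le t+n'}\big(z_i^{(1)}-s^{(1)}\big).$$
The first term equals $(\tilde{\mathbb E}_k-\mathbb E_k)U$. On calm paths, $t+n'\le\rho$ and $|U|\le6\Delta\sqrt{Lg}$. On these paths, $U$ thus agrees with a function of the block bounded by $6\Delta\sqrt{Lg}$.

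The two laws of the block are within $2H$ in $L^1$. So the first term is at most $12\Delta H\sqrt{Lg}+O(T^{-10})$ in absolute value. Also $g\le\sigma^-\le2\mathbb E_k\tau$, so this bound fits both $A_k$ and $A_k'$.

**Step 4: the term $\delta$.** The bound $|\delta|\le2MH$ gives $A_k$. For $A_k'$, write the difference of the block densities as
$$\tilde p-p=2\sqrt p\,(\sqrt{\tilde p}-\sqrt p)+(\sqrt{\tilde p}-\sqrt p)^2.$$
Cauchy–Schwarz gives
$$|\delta|\le2H\sqrt{M\,\mathbb E_k|Y^\circ|}+MH^2.$$
Optimality of $\tau$ under $G_j$ gives $\tilde{\mathbb E}_kX\ge0$, and hence $\mathbb E_kY^\circ\ge-|\delta|-T^{-10}$. Step 2 and the bound $X\le16\Delta\tau$ give
$$\mathbb E_k(Y^\circ)^+\le16\Delta\,\mathbb E_k\tau+\mathbb E_k|e_{k+1}|+O(T^{-10}).$$
Consequently,
$$\mathbb E_k|Y^\circ|\le32\Delta\,\mathbb E_k\tau+2\mathbb E_k|e_{k+1}|+|\delta|+O(T^{-10}).$$
Substitute this bound, and use $M\le36\Delta L$ and the AM–GM inequality. We get $|\delta|\le C\Delta A_k'+\mathbb E_k|e_{k+1}|/k_*+O(T^{-10})$. ∎

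### C.2 Summation over Cells

We first record a bound on the cost of truncation at $t_*$:
$$\Delta_*\sum\nolimits_j(\tau_j-t_*)_+\le2R\,\mathfrak R. \tag{6}$$
The left side vanishes if $J=L$. Otherwise $T/L=J^{(m-1)/2}$, and the left side is at most $2RT/\sqrt J=2R\sqrt{LT}J^{(m-3)/4}$.

**Lemma 10.** $\mathbb E\sum_j|e_{j,0}|=\tilde O(\mathfrak R)$.

*Proof.* Take expectations in Lemma 9 and iterate, using $(1+1/k_*)^{k_*}\le e$. Rounds that are not quiet contribute $O(1)$. The last level is controlled by (5) and (6). It remains to show, for each $k<k_*$ and $t=t_k\vee1$, that
$$\mathbb E\sum_{j\text{ quiet}}\min\{A_{j,k},A_{j,k}'\}=\tilde O\Big(\sqrt{LT\,t^{(m-1)/2}}\Big). \tag{7}$$
Indeed, multiplying (7) by $\Delta_k$ gives $\tilde O(\sqrt{LT}\,t^{(m-3)/4})$, and $t\le J$.

Quiet rounds visit only active cells. By Lemma 8, each active cell satisfies $\mathbb E\sum_{j\text{ visits }c}H_{j,k}^2\le B+1$.

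**Step 1: a monotone potential.** Let $k\ge2$. View $\Phi_j=\sigma_{j,k-1}^-+\sigma_{j,k}^-$ as a function of the first $t$ readouts. Consider a common positive shift of their first coordinates. By Lemma 5, this cannot decrease $\Phi_j$. A shift of at least $20\Delta_{k-1}$ increases it by at least $D_{j,k-1}+D_{j,k}$.

The residuals $\omega_j=(z_{j,i}-\bar z_{j,t})_{i\le t}$ are independent of $\bar z_{j,t}$. This pair is independent of the earlier rounds and of the context of round $j$. For every cell $c$, define the deterministic number
$$\varphi(c)=\mathbb E\sum_j\frac1{|c|}\int_c\Phi_j(s+\omega_j)\,ds\in[0,2LT].$$
Let $c^\uparrow$ be $c$ shifted in the first coordinate by $p$ cells. Here $p=O(R^2)$ is chosen so that the shift is at least $20\Delta_{k-1}$.

Let $P_c=\mathbb P(\bar z_t\in c)$. On an active cell, the density of $\bar z_t$ is proportional to $Z_{G_*,s}e^{-t\|s-s_c\|^2/2}$. By Lemma 7, it varies by at most a constant factor there. Hence (4) gives
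$$\mathbb E\sum_{j\text{ quiet, visits }c}(g_{j,k}+D_{j,k})\le CP_c\big(\varphi(c^\uparrow)-\varphi(c)\big). \tag{8}$$
In quiet rounds $\Phi_j\le2\tau_j$. The same density comparison and (1) therefore give
$$\sum_{c\text{ active}}P_c\big(1+\varphi(c)\big)\le CT. \tag{9}$$

**Step 2: telescoping.** Put
$$\lambda_c=\log\frac{1+\varphi(c^\uparrow)}{1+\varphi(c)}\ge0.$$
Along a column of cells parallel to the first axis, these numbers sum to at most $p\log(1+2LT)$. Active cells occupy $\tilde O(t^{(m-1)/2})$ columns. Hence
$$\sum_{c\text{ active}}\lambda_c\le N,\qquad N=\tilde O(t^{(m-1)/2}).$$
Call an active cell *flat* if $\lambda_c\le1$, and *steep* otherwise. At most $N$ cells are steep. At levels $0$ and $1$, declare all active cells steep. There are $N=\tilde O(1)$ of them.

**Step 3: flat cells.** In a flat cell, $\varphi(c^\uparrow)-\varphi(c)\le2\lambda_c(1+\varphi(c))$. Use $A_{j,k}$, and apply Cauchy–Schwarz first over visits and then over cells. By (8) and (9), the contribution to (7) is at most
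$$C\sum_c\sqrt{L(B+1)P_c(1+\varphi(c))\lambda_c}\le C\sqrt{L(B+1)TN}.$$

**Step 4: steep cells.** Use $A_{j,k}'$. The expected sum of $H_{j,k}^2$ over all visits to steep cells is at most $N(B+1)$. By Cauchy–Schwarz and (1), their contribution is at most
$$\sqrt{2LTN(B+1)}+k_*LN(B+1).$$
Since $t\le J$, we have $LN=\tilde O(T)$. Both terms are thus $\tilde O(\sqrt{LTN})$, which proves (7). ∎

### C.3 Proof of Theorem 3

**Step 1: the linear part.** By Theorem 2 of Abbasi-Yadkori et al. (2011), $\|\hat\theta_j-\theta_*\|_{\Sigma_j}\le\beta_0$ for all $j$, with probability at least $1-T^{-4}$. On this event,
$$0\le\hat\mu_{j,i}-\mu_{j,i}\le2\min\big(1,\beta_0\|x_{j,i}\|_{\Sigma_j^{-1}}\big).$$
Let $\chi_j$ be the sum of $\|x\|^2_{\Sigma_j^{-1}}$ over the arms selected in round $j$. Since $\det\Sigma_{j+1}\ge(1+\chi_j)\det\Sigma_j$, we have $\sum_j\min(1,\chi_j)\le2d\log(1+2T)$.

Charge $2L$ to each round with $\chi_j>1$, and apply Cauchy–Schwarz to the rest. The total of $\hat\mu-\mu$ over selected arms is $\tilde O(d\sqrt T+dL)$.

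**Step 2: optimism.** On the events of Step 1 and Lemma 8, we claim that
$$\bar V_j\ge h_j(\Gamma_j). \tag{10}$$
Let $F^\circ$ be the payoff of $f_j$ without the term $2\Delta_*(q-t_*)_+$. Let $\tau^*$ attain $h_j(\Gamma_j)$, so that $\mathbb E F^\circ(\tau^*,v)\ge h_j(\Gamma_j)$.

Follow $\tau^*$ until time $t_*$. If it continues there, commit to a maximizer $\sigma\ge t_*$ of $F^\circ(\cdot,b)$, where $b=\bar z^{(1)}_{t_*}+\Delta_*$. In a quiet round $0\le b-v\le2\Delta_*$, and so
$$F^\circ(\tau^*,v)\le F^\circ(\sigma,b)-t_*(b-v)\le F^\circ(\sigma,v)+2\Delta_*(\sigma-t_*).$$
Thus $V(f_j,G_*)\ge h_j(\Gamma_j)-1/T$. Since $G_*\in\mathcal C_j$ and $|h_j|\le4L$, inequality (10) follows.

Let $V_j^\circ$ be the expectation of $r_j-\Gamma_j\ell_j$ given the earlier rounds and the current context. Since $|V_j^\circ|\le4L$, clipping cannot increase the distance to it. Lemma 10, Step 1 and (6) give
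$$\mathcal D:=\mathbb E\sum\nolimits_j|\bar V_j-V_j^\circ|=\tilde O(\mathfrak R+d\sqrt T+dL). \tag{11}$$

**Step 3: validity of the tests.** Let $W_i$ be adapted, with $|W_i|\le4L$ and nonpositive conditional mean. Apply Ville's inequality to $\prod(1+\eta W_i)$ from each starting round, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With probability at least $1-T^{-4}$, every interval of rounds and all numbers $W_i'\in[-4L,W_i]$ satisfy
$$\sum\nolimits_i\big(W_i'-\eta W_i'^2\big)\le40\sqrt{LT}\log T. \tag{12}$$

First take $W_i=-h_i(\Gamma^*)$. In a phase with price at most $\Gamma^*$, inequality (10) allows $W_i'=-\bar V_i$. So the condition of the first test never holds in such a phase.

Next let $\bar r_i$ be the sum of $\mu+v_i$ over the selected arms, and take $W_i=W_i'=\bar r_i-\Gamma^*\ell_i$. Since $|W_i|\le4\ell_i$, we have $\eta\sum W_i^2\le4\sqrt{LT}$. The reward noise is a martingale with at most $2T$ increments, each $\sqrt2$-subgaussian. With probability at least $1-T^{-4}$, its sums over all intervals are at most $13\sqrt{T\log T}$. Therefore
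$$\sum\nolimits_i(r_i-\Gamma^*\ell_i)\le\Theta\quad\text{on every interval of rounds.} \tag{13}$$
So the second test can fire only if $\Gamma^*>\alpha+w$. By induction, every phase interval contains $\Gamma^*$.

The failure events have total probability $O(T^{-4})$. By Cauchy–Schwarz, they contribute $O(1)$ to the expectations below.

**Step 4: accounting.** There are $O(\log T)$ phases. Let $\Gamma_j'=\alpha+w$, or $\Gamma_j'=\alpha-1/T$ in the final phase. Then $\Gamma^*\le2\Gamma_j-\Gamma_j'$, and so
$$\Gamma^*\ell_j-r_j\le2(\Gamma_j\ell_j-r_j)+(r_j-\Gamma_j'\ell_j).$$
The last term sums to at most $3\Theta$ in each phase. In a nonfinal phase, use the second test before the last round and (13) for the last round. In the final phase, use (13).

By the first test, or by (12) in the final phase, $-\sum(\bar V_j+\eta\bar V_j^2)\le\Theta+4L$ in each phase. Also, $\mathbb E\sum_j|V_j^\circ|\le8T$ gives
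$$\eta\,\mathbb E\sum\nolimits_j\bar V_j^2\le4L\eta(\mathcal D+8T)\le\mathcal D+4\sqrt{LT}.$$
Hence
$$\mathbb E\sum\nolimits_j(\Gamma_j\ell_j-r_j)=-\mathbb E\sum\nolimits_jV_j^\circ\le2\mathcal D+O(\Theta\log T).$$
By (1), $R_T\le\mathbb E\sum_j(\Gamma^*\ell_j-r_j)\le4\mathcal D+O(\Theta\log T)$. The theorem follows from (11). ∎

## D Proof of the Lower Bound

Decreasing $L$ by one if necessary, assume that it is even. Set $\epsilon=0$, and let $\theta_*$ be a known unit vector. Fix an integer $0\le t\le L/2$ and define
$$\psi=\frac L{3L-4t}\in\Big[\frac13,1\Big],\qquad\gamma=\frac{2(L-t)\psi}L\le1,\qquad\kappa=(L-2t)\psi.$$
We use two contexts, each with $L$ identical arms.

- Type 1 has $\mu=1$ and constant latency $L$.
- Type 2 has $\mu=\psi$. Its latency is $L/2$ for $q\le t$, and $L$ otherwise.

Say that a round *commits* if it has type 2 and $\tau>t$. For $|v|\le1/3$, the mean reward $\bar r=\tau(\mu+v)$ satisfies
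$$\bar r-\gamma\ell\le\begin{cases}\kappa+Lv,&\text{type 1},\\ -\kappa+tv+(L-t)v\,\mathbf 1\{\text{commit}\},&\text{type 2}.\end{cases} \tag{14}$$
Equality holds if the learner selects as many arms as its latency allows.

**Step 1: the bound $\sqrt{LT}$.** We perturb the context frequencies, as in Neely (2021). Take $t=0$ and $G_*=\delta_0$, and give type 1 probability $1/2\pm\delta$. The right side of (14) then has mean $\pm2\delta L/3$.

Under the plus sign, never committing has mean duration $l_0\le L$, and so $\Gamma^*\ge\gamma+2\delta L/(3l_0)$. Under the minus sign, always committing gives $\Gamma^*\ge\gamma-2\delta/3$. A commitment adds $L/2$ to the duration. Hence in each round
$$\mathbb E_+[\Gamma^*\ell-\bar r]\ge\frac{\delta L}3\,\mathbb P_+(\text{commit}),\qquad \mathbb E_-[\Gamma^*\ell-\bar r]\ge\frac{\delta L}3\,\mathbb P_-(\text{type 2, no commit}).$$

Take $\delta$ to be a small constant times $\sqrt{L/T}$. By Pinsker's inequality, the two laws of the first $\lfloor T/L\rfloor$ rounds are within $1/8$ in total variation. In each of these rounds, the two probabilities above therefore sum to at least $3/8$. Later rounds have nonnegative expected regret, by the proof of Theorem 1. By (1), one of the signs gives $R_T\ge c\sqrt{LT}-2L$, which suffices when $T\ge CL$.

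This proves Theorem 2 if $m\le3$ or if $L$ is bounded by a constant.

**Step 2: hard priors for $m\ge4$.** Now let the two types be equally likely. Take
$$t=\min\big\{L/2,\ \lceil C'(T/L)^{2/(m-1)}\rceil\big\}$$
for a large constant $C'$. Choose a grid of $2N$ points in $[-1,1]^{m-1}$, with $N\ge c\,t^{(m-1)/2}$. Its spacing is a sufficiently large constant times $t^{-1/2}$, so that $t$ readouts identify a grid point with probability at least $3/4$.

Group the points into $N$ pairs. Give one point of each pair first coordinate $+\delta$ and the other $-\delta$, according to independent uniform signs. Let $G_*$ be uniform on these $2N$ points. Then $\mathbb Ev=0$ for every choice of signs.

A policy that knows $G_*$ can commit exactly when the decoded point has first coordinate $+\delta$. It achieves $\mathbb E[v\mathbf 1\{\text{commit}\}]\ge\delta/8$. By equality in (14),
$$\Gamma^*\ge\gamma+\delta/16.$$

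**Step 3: the learner's information.** There are at most $K=3T/L$ rounds. Reveal to the learner the grid point of every round, and all $L$ readouts of earlier rounds. When it decides whether to commit in round $j$, it has
$$M_j=t+L\cdot\#\{\text{earlier rounds in the same pair}\}$$
Gaussian observations of the relevant sign. The two signs give laws within $\min(1,\delta\sqrt{M_j})$ in total variation. The expected number of earlier rounds in the pair is at most $K/N$. Averaging over signs, we obtain
$$\mathbb E\big[v_j\mathbf 1\{\text{round }j\text{ is played and commits}\}\big]\le\delta\min\Big\{\delta\sqrt{t+KL/N},\ \delta\sqrt t+K/N\Big\}. \tag{15}$$

*Case 1: $t<L/2$.* For large $C'$ we have $N\ge200K$. Take $\delta=1/(200\sqrt t)$. Then $\delta T\ge cL^{1/(m-1)}T^{(m-2)/(m-1)}$.

*Case 2: $t=L/2$.* Here $L\le CTL^{-(m-1)/2}$. Take $\delta=(t+KL/N)^{-1/2}/100$. Then $\delta T\ge cL^{(m-1)/4}\sqrt T$.

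In both cases $\delta T\ge c\,\mathfrak R$, and the right side of (15) is at most $\delta/100$. The other terms in (14) have conditional mean zero. Hence $\mathbb E\sum_jr_j\le\gamma(T+L)+3\delta T/100$. The regret, averaged over signs, is therefore at least
$$\Big(\frac1{16}-\frac3{100}\Big)\delta T-L\ge c\,\mathfrak R-L.$$
Since $\mathfrak R\ge\sqrt{LT}$, the last term is absorbed when $T\ge CL$. This proves Theorem 2. ∎
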